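# A sharp threshold for sampling by bounded, incoherent blocks of measurements under random signs

Claude

*Autonomous unpublished manuscript*

***Abstract*—When blocks of rows of an $n\times n$ unitary matrix are drawn at random, existing theorems give a number of blocks that is sufficient for $\ell^1$ recovery. We determine the number that is actually needed, assuming that the blocks have bounded size, the entries are $O(n^{-1/2})$, the drawing probabilities are of order $1/n$, the signs are random, and the sparsity lies between $\ln^5 n$ and a small power of $n$. For every such design and every support, as $n\to\infty$, recovery fails with $(1-\delta)m^\star$ blocks and succeeds with $(1+\delta)m^\star$ blocks, where $m^\star$ is the mean value of an explicit convex program. The positive half rests on a non-asymptotic bound, valid for arbitrary blocks and signs, which contains the theorem of Bigot, Boyer and Weiss up to numerical constants.**

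Key-words: compressed sensing, blocks of measurements, phase transition, drawing probability, $\ell^1$ minimization.

## I. Introduction

Some sensors, such as arrays of coils, return several measurements at once. Bigot, Boyer and Weiss [1] modelled this by splitting a unitary matrix into blocks $B_k$, drawn with probabilities $\pi_k$. They considered a vector with support $S$ of size $s$ and random signs. Their theorem states that it is recovered from $m$ blocks with probability $1-\varepsilon$ when
$$m\gtrsim \mu s\ln^2(n/\varepsilon)\qquad\text{and}\qquad m\gtrsim\Lambda\ln(2s/\varepsilon),$$
where $\mu$ and $\Lambda$ are the coherences defined in (1) below.

For isolated rows, conditions of order $\mu s\ln n$ go back to [2], [3]. For blocks, the sign assumption was removed in [4]. In [5], [6], the product $\mu s$ was replaced by support-dependent quantities $\Theta$ and $\Upsilon$. With random signs, it is shown in [7] that order $\Theta\ln^2(n/\varepsilon)$ blocks suffice, and that order $\Lambda\ln(n/\varepsilon)$ blocks suffice when $\Lambda\gtrsim\mu\ln(n/\varepsilon)$.

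These conditions do not locate the transition between failure and success. For real Gaussian matrices it occurs at about $2s\ln(n/s)$ measurements when $s\ll n$ [8], [9], and the lack of an analogue for structured sampling is pointed out in [7]. The recent works [10], [11] obtain Gaussian thresholds or optimal orders for structured matrices, but for random supports and a number of rows proportional to $n$.

We locate the transition for a prescribed matrix, partition, drawing probability and support, in the regime described in the abstract. The lower bound holds for each such design, and not only for a worst case. To our knowledge, no result of this kind was available for block sampling. An example shows that $\mu$, $\Lambda$, $\Theta$ and $\Upsilon$ together do not determine the threshold.

## II. Problem setting

### A. Notation

Let $n\ge3$, and let the rows of a unitary matrix $A\in\mathbb C^{n\times n}$ be partitioned into blocks $B_1,\dots,B_M$. The matrices $P_k=B_k^*B_k$ are mutually orthogonal projections with sum $\mathrm{Id}$. We fix a set $S$ of cardinality $s\geq1$ and put
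$$L=\ln n,\qquad \ell=\ln(n/s).$$
We use the real inner product $\langle u,v\rangle=\operatorname{Re}(u^*v)$, and $\|\cdot\|$ is the Euclidean or spectral norm. For a matrix $Y$, we write $\|Y\|_\infty$ for the largest modulus of an entry and $Y^S$ for the columns indexed by $S$. Vectors indexed by a subset are extended by zero when needed.

### B. The sampling strategy

Let $\pi_1,\dots,\pi_M$ be positive probabilities, with maximum $\pi_{\max}$. Put $X_k=B_k/\sqrt{\pi_k}$ and $H_k=X_k^*X_k$. We write $X,H$ for these matrices at a random index of law $\pi$, so that $\mathbb EH=\mathrm{Id}$. The sampling matrix $\tilde A$ stacks $m$ independent copies $X_{(1)},\dots,X_{(m)}$ of $X$, divided by $\sqrt m$.

The two quantities of [1] are
$$\mu=\max_k\frac{\|B_k^*B_k\|_\infty}{\pi_k}=\max_{k,i}\|X_ke_i\|^2,\qquad \Lambda=\max_k\frac{\|(B_k^S)^*B_k^S\|}{\pi_k}.\tag{1}$$
They satisfy $\mu\ge1$ and $\Lambda\le\mu s$.

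We call the design **$\kappa$-regular** if $\mu\, n\pi_{\max}\le\kappa$. Then each block has $\operatorname{tr}P_k\le\kappa$ rows, $|A_{ij}|^2\le\kappa/n$, and $1/\kappa\le n\pi_k\le\kappa$. Conversely, bounds of these three kinds imply regularity for some $\kappa$.

### C. Minimization problem

A vector $x$ with support $S$ is reconstructed by solving
$$\min_{z\in\mathbb C^n}\|z\|_1\quad\text{subject to}\quad\tilde Az=\tilde Ax.\tag{2}$$
Let $\sigma=\operatorname{sgn}(x_S)$. The subdifferential of the $\ell^1$ norm at $x$ is
$$\mathcal G(\sigma)=\{v:\ v_S=\sigma,\ \|v_{S^c}\|_\infty\le1\}.$$
We say that $x$ has **random signs** if the $\sigma_j$ are independent of each other and of $\tilde A$, and are either all uniform on $\{-1,1\}$ or all uniform on the unit circle.

## III. A sharp non-uniform recovery result

**Definition III.1.** For $v\in\mathbb C^n$, let
$$V_i(v)=\max_{|\zeta|=1}\sum_{k=1}^M\frac{\langle\zeta e_i,B_k^*B_kv\rangle^2}{\pi_k},\qquad 
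\Psi(v)=\max_{|T|\ge s}\ \frac{2\ln(|T|/s)}{|T|}\sum_{i\in T}V_i(v),$$
where $T$ ranges over subsets of $\{1,\dots,n\}$. For random signs, set
$$m^\star=m^\star(S,\pi)=\mathbb E_\sigma\min_{v\in\mathcal G(\sigma)}\Psi(v).$$

The function $\sqrt\Psi$ is a seminorm, so the minimization is convex. We have $V_i(v)\le\mu\|v\|^2$ and $2\sum_iV_i(v)\ge\mathbb E\|Hv\|^2\ge\|v\|^2/\pi_{\max}$. Hence
$$\frac{\ell\|v\|^2}{n\pi_{\max}}\le\Psi(v)\le2\mu\ell\|v\|^2,\qquad \frac{s\ell}{n\pi_{\max}}\le m^\star\le2\mu s\ell.\tag{3}$$

**Theorem III.2.** *Fix $\kappa\ge1$ and $\delta\in(0,1)$. Consider any sequence of $\kappa$-regular designs and supports such that*
$$n\to\infty,\qquad s\ge\ln^5n,\qquad \ln(n/s)/\ln\ln n\to\infty.$$
*Let $x$ have support $S$ and random signs.*

*(i) If $m\ge(1+\delta)\max\{m^\star,\Lambda\ln s\}$, then $x$ is the unique solution of (2) with probability tending to one.*

*(ii) If $m\le(1-\delta)m^\star$, then $x$ is not a solution of (2) with probability tending to one.*

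*In particular, $m^\star$ is a sharp threshold whenever $\ln^5n\le s\le n^{1/(1+\kappa)}$.*

The last assertion follows from (3), since $\Lambda\ln s\le\mu s\ell/\kappa\le m^\star$ in that range. Part (i) is deduced from the next result, which needs neither regularity nor random signs.

**Theorem III.3.** *Let $\delta\in(0,1]$, $\varepsilon\in(0,1)$ and $t=\ln(3L/\varepsilon)$. Let $x$ be a fixed vector with support $S$. Choose any $v$ with $v_S=\sigma$ and $\|v_{S^c}\|_\infty\le1-\delta$, and put $b(v)=\max_k\|H_kv\|_\infty$. Assume that*
$$m\ge(1+\delta)\Psi(v)+C_\delta\Big(b(v)(\ell+t)+\mu\|v\|^2(\ell+t)^{2/3}t^{1/3}\Big),\tag{4}$$
$$m\ge(1+\delta)\Lambda\ln(2s/\varepsilon),\tag{5}$$
*where $C_\delta$ depends only on $\delta$. Then $x$ is the unique solution of (2) with probability at least $1-\varepsilon$.*

**Remark.** For $v=\sigma$ and $\delta=1$ we have $b(v)\le\mu s$, so (4) holds once $m\ge C\mu s(\ell+t)$. Thus Theorem III.3 contains the theorem of [1], up to numerical constants.

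The proofs are in the appendices. The idea is that the empirical average of $Hv$ is a candidate dual certificate, and $\Psi(v)$ is roughly the sample size at which only $s$ of its coordinates are too large. Somewhat fewer violations can be repaired. When every $v$ has many more, we combine the offending columns into a descent direction.

## IV. Discussion and examples

The map $(v,\pi)\mapsto\Psi(v)$ is jointly convex, because it is built from quadratic-over-linear functions by sums and maxima. Therefore $m^\star(S,\pi)$ is convex in $\pi$. The drawing probabilities proposed in [1], [5], [7] minimize upper bounds. In the range where Theorem III.2 is sharp, minimizing the threshold itself over a box $c_1\le n\pi_k\le c_2$, with $c_1>0$, is a convex problem.

Below we assume the hypotheses of Theorem III.2.

### A. A lower bound for every regular partition

Let $A$ and the signs be real. Since $V_i(v)\ge\mathbb E(H\operatorname{Re}v)_i^2=V_i(\operatorname{Re}v)$, we may restrict to real $v$. The lower bounds in (3) then gain a factor 2.

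For uniform $\pi$, a drawn block has $n/M$ rows on average, and we obtain
$$\frac nM\,m^\star\ge2s\ln(n/s).$$
Thus no regular real design with uniform drawing improves on the Gaussian number of scalar measurements, on any support.

### B. Isolated measurements from a flat matrix

Suppose that the blocks are single rows, $|A_{ij}|=n^{-1/2}$, and $\pi$ is uniform. Then $\kappa=1$ and $\Lambda=s$.

For a real Hadamard matrix and real signs, $V_i(\sigma)=s$ for all $i$. Together with Section IV-A, this gives $m^\star=2s\ln(n/s)$. This is the sharp threshold for every Hadamard matrix and every support with $\ln^5n\le s\le n^{2/3}$.

For signs uniform on the circle, the function $\sigma\mapsto(\mathbb E_H\langle\zeta e_i,H\sigma\rangle^2)^{1/2}$ is convex and 1-Lipschitz, with mean square $s/2$. Apply inequality (T1) of Appendix A, with a union bound over $i$ and over $n$ equally spaced phases. This gives $\max_iV_i(\sigma)\le(1+o(1))s/2$ with probability tending to one. By (3), $m^\star\sim s\ln(n/s)$. In particular, this is the sharp threshold for the discrete Fourier matrix on every support with $\ln^5n\le s\le\sqrt n$.

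### C. Two sensors

Let $F$ be a normalized real Hadamard matrix of order $M=n/2$, and let $O_\alpha$ be the plane rotation of angle $\alpha\in[0,\pi/4]$. Take
$$B_k=(F_{k1}U_1,\dots,F_{kM}U_M),\qquad U_j=\begin{cases}\mathrm{Id}_2,&j\le s,\\ O_\alpha,&j>s.\end{cases}$$
Index the columns by pairs $(j,c)$ with $c\in\{1,2\}$. Let $S=\{(j,1):j\le s\}$, with uniform $\pi$ and real signs. Then $\kappa=2$.

The quantities of [5] are $\Theta=\max_k\|H_k^S\|_{\infty\to\infty}$ and $\Upsilon=\max_i\sup_{\|u\|_\infty\le1}\mathbb E|(H^Su)_i|^2$. For every $\alpha$ we have $\mu=1$ and $\Lambda=\Theta=\Upsilon=s$. Nevertheless,
$$m^\star\sim\frac{2s\ln(n/s)}{1+\sin2\alpha}.\tag{6}$$

To see this, take a real $v\in\mathcal G(\sigma)$. For $j>s$, the value $V_{(j,c)}(v)$ equals $W_c=\mathbb E\langle O_\alpha e_c,Xv\rangle^2$. Bessel's inequality and the triangle inequality give
$$\sqrt s\le(\mathbb E\langle e_1,Xv\rangle^2)^{1/2}\le\cos\alpha\sqrt{W_1}+\sin\alpha\sqrt{W_2}.$$
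So $\max_cW_c\ge s/(1+\sin2\alpha)$, which gives the lower bound in (6). Equality holds when
$$v_{(j,2)}=\frac{\sin\alpha-\cos\alpha}{\sin\alpha+\cos\alpha}\,\sigma_j\quad(j\le s)$$
and $v$ vanishes for $j>s$. The $2s$ columns with $j\le s$ add only $O(s)$ to $\Psi(v)$, which proves (6).

The usual choice $v=\sigma$ gives $\Psi\sim2s\cos^2\alpha\,\ln(n/s)$, which is strictly larger for $0<\alpha<\pi/4$. The minimization in Definition III.1 is therefore necessary.

## V. Conclusion

For regular designs, random signs and $\ln^5n\le s\le n^{1/(1+\kappa)}$, the number of blocks needed by $\ell^1$ minimization is asymptotically $m^\star(S,\pi)$. We have not located the threshold when $\Lambda\ln s$ exceeds $m^\star$, or for blocks of growing size such as full lines of the 2D Fourier domain. Theorem III.3 still applies to large blocks, but the bounds of [5]–[7] can then be smaller.

## Appendix A. Tools

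The letter $C$ denotes constants that may change from line to line. Besides symmetrization and the inequalities of Hoeffding and Dudley, we use four published results.

**(T1)** [17]. Let $\sigma$ have independent coordinates in the closed unit disc, and let $D$ be closed and convex. Then
$$\mathbb P(\sigma\in D)\,\mathbb P(\operatorname{dist}(\sigma,D)\ge u)\le e^{-u^2/16}.$$
Hence a convex 1-Lipschitz function of $\sigma$ differs from its median by more than $u$ with probability at most $4e^{-u^2/16}$.

**(T2)** [18]. Let $Z$ be the supremum of $|m^{-1}\sum_l(f(X_{(l)})-\mathbb Ef)|$ over a class of real functions with $|f|\le\beta$ and $\mathbb Ef^2\le w$. For $u\ge1$, with probability at least $1-e^{-u}$,
$$Z\le C\big(\mathbb EZ+\sqrt{wu/m}+\beta u/m\big).$$

**(T3)** [19, Theorem 5.1.1]. Let $G=(\tilde A^S)^*\tilde A^S$ and $0<\tau<1$. Then
$$\mathbb P(\lambda_{\min}(G)\le\tau)\le s\,e^{-(1-\tau+\tau\ln\tau)m/\Lambda},\qquad \mathbb E\|G\|\le e-1+\frac{\Lambda\ln s}m.$$

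**(T4)** [20, Theorem 3.5(a) and (2.1)]. Let $\mathcal Y$ be a bounded set of matrices and $\epsilon$ a Rademacher vector. With $\mathcal N$ denoting covering numbers,
$$\mathbb E\sup_{Y\in\mathcal Y}\|Y\epsilon\|\le C\Big(\sup_{Y\in\mathcal Y}\|Y\|_F+\int_0^\infty\sqrt{\ln\mathcal N(\mathcal Y,\|\cdot\|,u)}\,du\Big).$$

## Appendix B. Proof of Theorem III.3

Put
$$\eta=\delta/30,\quad K=\mu\|v\|^2,\quad \nu=\|v\|^2/L^4,\quad b=b(v),\quad\ell'=\ell+t.$$
We first choose a large constant $c=c(\delta)$, and then take $C_\delta$ large in terms of $\delta$ and $c$. Note that $\Lambda\le K$, that $\nu\ge s/L^4$, and that (4) gives $m\ge C_\delta(Kt+b\ell')$.

The first lemma is a variant of the weak restricted isometry property of [3]. Its entropy estimate follows [14].

**Lemma B.1.** *With probability at least $1-0.6\varepsilon$, every $h\in\ker\tilde A$ satisfies $\sqrt\nu\,\|h\|\le\|h_{S^c}\|_1$.*

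*Proof.* Let $\mathcal D=\{z:z_S=0,\ \|z\|\le1,\ \|z\|_1\le\sqrt\nu\}$, and set
$$Z_1=\sup_{z\in\mathcal D}\big|\|\tilde Az\|^2-\|z\|^2\big|,\qquad Z_2=\sup_{z\in\mathcal D}\|(\tilde A^*\tilde Az)_S\|.$$
In the seminorm $d(z)=\max_k\|X_kz\|$, the set $\mathcal D$ has radius at most $\sqrt{\mu\nu}$.

We cover $\mathcal D$ by Maurey's empirical method. Each of its points is the mean of a random vector with values in $\sqrt{2\nu}\{\pm e_j,\pm\mathrm ie_j\}$. By symmetrization, Hoeffding's inequality in Hilbert space and $M\le n$, an average of $q$ copies has expected $d$-error at most $C\sqrt{\mu\nu L/q}$. Therefore
$$\ln\mathcal N(\mathcal D,d,u)\le C\mu\nu L^2/u^2.$$
For $u\le\sqrt{\mu\nu/n}$, use instead the volume bound $2n\ln(1+2\sqrt{\mu\nu}/u)$. The entropy integral of $(\mathcal D,d)$ is then at most $C\sqrt{\mu\nu}L^2=C\sqrt K$.

For $z,z'\in\mathcal D$,
$$\sum_l\big(\|X_{(l)}z\|^2-\|X_{(l)}z'\|^2\big)^2\le4m(1+Z_1)\,d(z-z')^2.$$
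Symmetrization and Dudley's inequality give $\mathbb EZ_1\le C\sqrt{K(1+\mathbb EZ_1)/m}$. Hence $\mathbb EZ_1\le C\sqrt{K/m}$.

Next, let $Y_z$ be the matrix with columns $(H_{(l)}z)_S$. These columns are centered, and
$$\|Y_z\|_F^2\le\Lambda m(1+Z_1),\qquad\|Y_z-Y_{z'}\|\le\sqrt{m\|G\|}\;d(z-z').$$
By (T3) and (5), $\mathbb E\|G\|\le e$. Symmetrization and (T4) give $\mathbb EZ_2\le C\sqrt{K/m}$.

The functions $\|Xz\|^2$ and $\langle Xu,Xz\rangle$, with $u$ a unit vector supported on $S$, are bounded by $K$ and have second moment at most $K$. So (T2) gives $Z_1+2Z_2\le C\sqrt{Kt/m}$ with probability at least $1-\varepsilon/10$.

Choose $\tau=\tau(\delta)\in(0,1)$ with $(1+\delta)(1-\tau+\tau\ln\tau)\ge1$. By (T3) and (5), $\lambda_{\min}(G)>\tau$ with probability at least $1-\varepsilon/2$. On these two events, a unit vector $h$ with $\|h_{S^c}\|_1\le\sqrt\nu$ satisfies $\|\tilde Ah\|^2\ge\tau-Z_1-2Z_2>0$. ∎

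We now build an approximate certificate from independent batches, as in the golfing scheme [12], [3]. Let
$$S'=\{i:|v_i|>\eta\}\supset S,\qquad s'=|S'|\le\|v\|^2/\eta^2.$$

**Step 1: the main batch.** Let $m_1=m-\lceil\eta m\rceil\ge(1-2\eta)m$, and put
$$v^1=\frac1{m_1}\sum_{l\le m_1}H_{(l)}v,\qquad\Delta=v^1-v.$$
The vector $(Hv)_{S'}$ has norm at most $b\sqrt{s'}$ and second moment at most $s'K$. By (T2), with probability at least $1-\varepsilon/10$,
$$\|\Delta_{S'}\|\le\bar r\sqrt{s'},\qquad\text{where }\ \bar r=C\big(\sqrt{Kt/m}+bt/m\big)\le\eta/16.\tag{7}$$

Order the coordinates so that $V_i=V_i(v)$ is nonincreasing, and put $a_i=\max\{\ln(i/s),0\}+ct$. The definition of $\Psi$ and (4) give
$$2a_iV_i\le\Psi(v)+2cKt\le m/(1+\delta).$$
Let $\lambda=2a_i/(1-5\eta)\ge2$. By (4), $2\lambda b/m_1\le\eta$. Since $e^u\le1+u+(1+\eta)u^2/2$ for $|u|\le\eta$, we get, for $|\zeta|=1$,
$$\mathbb Ee^{\lambda\langle\zeta e_i,\Delta\rangle}\le\exp\frac{(1+\eta)\lambda^2V_i}{2m_1}\le e^{a_i}.$$
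The last step uses $1+\eta\le(1+\delta)(1-5\eta)^2(1-2\eta)$.

Choose at most $C/\eta$ phases such that $\max_\zeta\operatorname{Re}(\bar\zeta z)\ge(1-\eta)|z|$ for all $z\in\mathbb C$. Markov's inequality then gives, for $u\ge0$,
$$\mathbb P(|\Delta_i|\ge1-4\eta+u)\le C\eta^{-1}e^{-a_i-u}.$$
Also $\sum_ie^{-a_i}\le s(1+L)e^{-ct}$. Integrate the tails and apply Markov's inequality again. For $c$ large, with probability at least $1-\varepsilon/10$,
$$\sum_i\big(|\Delta_i|-1+4\eta\big)_+^2\le\eta^2\nu/9.\tag{8}$$

**Step 2: the correction.** Condition on a first batch satisfying (7). We run a damped randomized Kaczmarz iteration (compare [13]). Set
$$K'=\mu s',\qquad g=\frac{\eta}{24c\ell'},\qquad d_0=4\Big(\frac{\bar r}g+ct\Big),\qquad N=\lceil K'd_0\rceil.$$
We have $K'\le K/\eta^2$, and (4) gives
$$K\ell'\bar r\le C\Big(\frac{(K\ell'^{2/3}t^{1/3})^{3/2}}{\sqrt m}+\frac{(Kt)(b\ell')}m\Big)\le\frac{Cm}{C_\delta}.$$
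Thus $N\le\eta m$, so $N$ unused blocks are available. Relabel them $1,\dots,N$.

Start from $\rho_0=-\Delta_{S'}$, write $r_l=\|\rho_l\|/\sqrt{s'}$, and define
$$\gamma_l=\frac1{K'(1+r_{l-1}/g)},\qquad\rho_l=\rho_{l-1}-\gamma_l(H_{(l)}\rho_{l-1})_{S'},\qquad v^2=\sum_{l\le N}\gamma_lH_{(l)}\rho_{l-1}.$$
Then $(v^1+v^2)_{S'}=v_{S'}-\rho_N$.

Put $q_l=\|X_{(l)}\rho_{l-1}\|^2/(K'\|\rho_{l-1}\|^2)$, with $q_l=1/K'$ if $\rho_{l-1}=0$. These variables lie in $[0,1]$ and have conditional mean $1/K'$. Hence $\mathbb Ee^{-\sum q_l}\le e^{-(1-1/e)d_0}$. It follows that $\sum_lq_l\ge d_0/2$, except with probability $e^{-d_0/8}\le\varepsilon/10$.

Since $\gamma_l\|X_{(l)}^{S'}\|^2\le1$, we have $r_l\le r_{l-1}(1-\gamma_lK'q_l/2)$. As long as $r_l>0$, the potential $\ln r_l+r_l/g$ therefore decreases by at least $q_l/2$ at step $l$. On the event above, $r_N\le e^{-ct}$, so for $c$ large
$$\|\rho_N\|\le\eta\sqrt\nu/3.\tag{9}$$

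For $i\notin S'$, the summands of $v^2_i$ are martingale differences of modulus at most $g$ and conditional variance at most $g^2/K'$. Thus
$$\mathbb E\exp\big(\langle\zeta e_i,v^2\rangle/g\big)\le e^{N/K'}\le e^{d_0+1}.$$
Use the four phases $\pm1,\pm\mathrm i$ and the bound $d_0\le\eta/(4g)+4ct$. This gives $\mathbb P(|v_i^2|\ge\eta+u)\le4e^{-c\ell'-u}$. As $ne^{-c\ell'}\le se^{-ct}$, with probability at least $1-\varepsilon/10$,
$$\sum_{i\notin S'}(|v^2_i|-\eta)_+^2\le\eta^2\nu/9.\tag{10}$$

**Step 3: uniqueness.** With probability at least $1-\varepsilon$, the conclusion of Lemma B.1 and (7)–(10) all hold. We can then write $v^1+v^2=w+e$, where
$$w_S=\sigma,\qquad\|w_{S^c}\|_\infty\le1-2\eta,\qquad\|e\|\le\eta\sqrt\nu.$$
A nonzero $h\in\ker\tilde A$ is orthogonal to $v^1+v^2$. Therefore
$$\|x+h\|_1-\|x\|_1\ge\langle\sigma,h_S\rangle+\|h_{S^c}\|_1\ge2\eta\|h_{S^c}\|_1-\eta\sqrt\nu\|h\|\ge\eta\sqrt\nu\|h\|>0.\qquad∎$$

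## Appendix C. Proof of Theorem III.2(i)

From now on we assume the hypotheses of Theorem III.2, and constants may depend on $\kappa$ and $\delta$. By (3), $m^\star\asymp s\ell$.

The function $\sigma\mapsto\min_{\mathcal G(\sigma)}\sqrt\Psi$ is defined on all of $\mathbb C^S$, where it is convex and $\sqrt{2\mu\ell}$-Lipschitz. On sign vectors it is of order $\sqrt{s\ell}$. So (T1) gives
$$\frac1{m^\star}\min_{v\in\mathcal G(\sigma)}\Psi(v)\to1\quad\text{in probability}.\tag{11}$$

A minimizer could be concentrated on a few blocks, which would make $b(v)$ too large. We show that, for random signs, such concentration brings no advantage. Put $R=\sqrt sL^2$, $C_1=64\kappa^4$, and
$$v^\flat=\sum_{k:\ \|X_kv\|\le R}P_kv,\qquad I(v)=\mathbb E\big[\min(\|Xv\|,R)\,\|Xv\|\big].$$
Then $\|v^\flat\|^2\le I(v)\le\|v\|^2$ and $\Psi(v^\flat)\le\Psi(v)$.

**Lemma C.1.** *Let $\tau=\tau_n>0$ be deterministic. With probability tending to one, $\sigma$ has the following property. If some $v\in\mathcal G(\sigma)$ satisfies $I(v)\le C_1s$ and $\Psi(v^\flat)\le\tau$, then some $\tilde v\in\mathcal G(\sigma)$ satisfies*
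$$\sqrt{\Psi(\tilde v)}\le\sqrt\tau+o(\sqrt{m^\star}),\qquad b(\tilde v)=o(s).$$
*The error terms are deterministic.*

*Proof.* Let $\theta=L^{-1/4}$. Whenever $I(v)\le C_1s$,
$$v-v^\flat=\sum_{\|X_kv\|>R}\pi_kX_k^*X_kv,\qquad\sum_{\|X_kv\|>R}\pi_k\|X_kv\|\le C_1\sqrt s/L^2.$$
Consider the $4n$ vectors obtained by multiplying the columns of the $X_k^*$ by $\pm1,\pm\mathrm i$. Their entries are bounded by $\sqrt\kappa$. Since the blocks have at most $\kappa$ rows, $v-v^\flat$ lies in $C\sqrt s/L^2$ times their convex hull.

Maurey's method with $q$ samples approximates this set in $\ell^\infty$ within $C\sqrt s\,L^{-2}\sqrt{L/q}$. So there is a deterministic set $\mathcal U$, with $\ln|\mathcal U|\le CsL^{-3/2}$, that approximates every such $v-v^\flat$ within $\theta$ in $\ell^\infty$.

Define the compact convex sets
$$\mathcal C=\{w:\Psi(w)\le\tau,\ \max_k\|X_kw\|\le R\},$$
$$D_u=\{(w+u)_S:\ w\in\mathcal C,\ \|(w+u)_{S^c}\|_\infty\le1+\theta\}.$$
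They satisfy $D_{-u}=-D_u$ and $\frac12(D_u+D_{-u})\subset D_0$. With $p_0=e^{-\theta^2s/32}$, we claim that
$$\mathbb P\big(\operatorname{dist}(\sigma,D_u)\le\theta\sqrt s\ \text{ and }\ \operatorname{dist}(\sigma,D_0)>2\theta\sqrt s\big)\le2p_0.$$
This is clear if the first event has probability at most $p_0$. Otherwise, apply (T1) to the $\theta\sqrt s$-neighbourhood of $D_u$. It shows that $\operatorname{dist}(\sigma,D_u)\le2\theta\sqrt s$ except with probability $p_0$. The same holds for $D_{-u}$, since $\sigma$ is symmetric. Taking midpoints proves the claim.

As $|\mathcal U|p_0\to0$, we may assume that none of these events occurs for $u\in\mathcal U$. Given $v$ as in the statement, choose $u\in\mathcal U$ within $\theta$ of $v-v^\flat$. Since $v^\flat\in\mathcal C$, we have $\operatorname{dist}(\sigma,D_u)\le\theta\sqrt s$. Hence some $w\in\mathcal C$ satisfies
$$\|w_{S^c}\|_\infty\le1+\theta,\qquad\|w_S-\sigma\|\le2\theta\sqrt s.$$

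Let $\tilde v$ equal $\sigma$ on $S$ and $w/(1+\theta)$ elsewhere. It differs from $w/(1+\theta)$ by a vector supported on $S$ of norm at most $3\theta\sqrt s$. Thus
$$\sqrt{\Psi(\tilde v)}\le\sqrt\tau+3\theta\sqrt{2\mu s\ell},\qquad b(\tilde v)\le\sqrt\mu R+3\theta\mu s.$$
Finally, $R=o(s)$ because $s\ge L^5$. ∎

*Proof of (i).* Fix a small $\eta>0$. By (3), a minimizer $v$ of $\Psi$ on $\mathcal G(\sigma)$ has $\|v\|^2\le2\kappa s$. By (11), with probability tending to one we may apply Lemma C.1 to it with $\tau=(1+\eta)m^\star$. Hoeffding's inequality and a union bound over at most $n^2$ entries also give $b(\sigma)\le C\sqrt{sL}$, with probability tending to one.

The vector $v^\circ=(1-\eta)\tilde v+\eta\sigma$ equals $\sigma$ on $S$ and is bounded by $1-\eta$ elsewhere. By (3),
$$\sqrt{\Psi(v^\circ)}\le\big(1+\eta+\eta\sqrt{2\kappa}+o(1)\big)\sqrt{m^\star},\qquad\|v^\circ\|^2=O(s),\qquad b(v^\circ)=o(s).$$
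Conditionally on $\sigma$, apply Theorem III.3 to $v^\circ$, with $\eta$ in place of $\delta$ and $\varepsilon=1/L$. Then $t=o(\ell)$, so the remainder in (4) is $o(m^\star)$. Also $\Lambda\ln(2s/\varepsilon)=\Lambda\ln s+o(m^\star)$. Both (4) and (5) hold for $\eta$ small enough and $n$ large. ∎

## Appendix D. Proof of Theorem III.2(ii)

Removing blocks enlarges the feasible set of (2), so we may take $m=\lfloor(1-\delta)m^\star\rfloor\le2\kappa s\ell$. Put $p=\delta/20$, and define
$$\|h\|_Q=\min\{\|z\|_1:\tilde Az=\tilde Ah\},\qquad\mathcal W=\{h:\ \mathbb E(\|h\|_Q-1)_+\le1/L\}.$$
The set $\mathcal W$ is deterministic, closed and convex. It is bounded, because $\|h\|_Q\ge\|P_kh\|$ whenever block $k$ is drawn.

For matrices with independent entries, such quotient norms are studied in [15], [16]. We bound them with a stopped form of the classical Riesz product, which needs no independence between columns.

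**Lemma D.1.** *Fix $c_0,C_0>0$. The following holds for all sufficiently large $n$. Let $a_j=\zeta_je_{i_j}$, $1\le j\le r$, with distinct indices and $|\zeta_j|=1$. Let $y\in\mathbb C^n$ and $\lambda_j\in\mathbb R$. Assume that $\ln(r/s)\ge c_0\ell$ and that, for every $j$,*
$$|\lambda_j|\max_k\|X_ky\|\le\beta:=\frac{C_0L^2}{\sqrt s},\qquad m\lambda_j^2\,\mathbb E\langle Ha_j,y\rangle^2\le2(1-3p)\ln(r/s).$$
*Then $h=\frac1r\sum_j\lambda_j\,\mathbb E[\langle Ha_j,y\rangle Ha_j]$ belongs to $\mathcal W$.*

*Proof.* Put
$$f_{jl}=\lambda_j\langle H_{(l)}a_j,y\rangle,\qquad\bar f_j=\mathbb Ef_{jl},\qquad\xi_{jl}=f_{jl}-\bar f_j.$$
All three are $O(\beta)=o(1)$. Since the $P_k$ are mutually orthogonal,
$$X_{(l)}h=\frac1r\sum_jf_{jl}X_{(l)}a_j.\tag{12}$$
For fixed real numbers $u_j$, orthonormality of the $a_j$ gives
$$\mathbb E\Big|\sum_ju_j\xi_{jl}\Big|^2\le\mathbb E\Big\langle X\sum_ju_j\lambda_ja_j,\,Xy\Big\rangle^2\le\beta^2\sum_j|u_j|^2.\tag{13}$$
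Summing over real coordinates, the outer inequality also holds for vectors $u_j$.

*The weights.* Let $W=(r/s)^{1-p}$ and $\omega_{j0}=1$. Define
$$\alpha_{jl}=\omega_{j,l-1}\mathbf 1\{\omega_{j,l-1}\le W\},\qquad\omega_{jl}=\omega_{j,l-1}+\alpha_{jl}\xi_{jl}.$$
Each $(\omega_{jl})_l$ is a positive martingale of mean one, frozen once it exceeds $W$. It is bounded by $2W$, so $\mathbb E\omega_{jl}^2\le2W$.

Let $l_1\le l_2$. Let the $u_j$ be vectors of norm $O(1)$ that depend only on one draw, whose index is outside $(l_1,l_2]$. Conditionally on that draw, the increments between $l_1$ and $l_2$ are still martingale differences. So (13) gives
$$\mathbb E\Big\|\frac1r\sum_j(\omega_{jl_2}-\omega_{jl_1})u_j\Big\|^2\le Cm\beta^2\frac Wr.\tag{14}$$

Let $\Phi=\frac1r\sum_j\omega_{jm}\mathbf 1\{\omega_{jm}>W\}$ be the frozen mass. Taylor's formula gives, for large $n$,
$$\mathbb E\omega_{jm}^{1+p}\le\big(\mathbb E(1+\xi_{j1})^{1+p}\big)^m\le\exp\Big((1+o(1))\frac{p(1+p)}2\,m\,\mathbb E\xi_{j1}^2\Big)\le(r/s)^{p(1-2p)}.$$
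Consequently
$$\mathbb E\Phi\le W^{-p}(r/s)^{p(1-2p)}=(r/s)^{-p^2}.\tag{15}$$

*An approximate representation.* Put $z_l=\frac1r\sum_j\omega_{jl}a_j$. By (12),
$$\begin{aligned}X_{(l)}(z_m-h)={}&X_{(l)}(z_m-z_l)+\frac1r\sum_j(\omega_{j,l-1}-1)f_{jl}X_{(l)}a_j\\&+X_{(l)}\Big(z_{l-1}-\frac1r\sum_j\alpha_{jl}\bar f_ja_j\Big)-\frac1r\sum_j(\omega_{j,l-1}-\alpha_{jl})f_{jl}X_{(l)}a_j.\end{aligned}$$
The first two terms are controlled by (14). In the third, the vector in parentheses is independent of $X_{(l)}$, so the term has mean square at most $CW/r$. The fourth has norm at most $C\beta\Phi$.

Let $\mathcal E=(\sum_l\|X_{(l)}(z_m-h)\|^2)^{1/2}$. We have $m\beta^2\le CL^5$ and $mW/r\le CL(r/s)^{-p}$. Together with (15), this gives
$$\mathbb E\mathcal E\le CL^3\big((r/s)^{-p/2}+(r/s)^{-p^2}\big)=o(1/L),$$
because $\ln(r/s)\ge c_0\ell\gg\ln L$. Taking $u_j=1$ in (14) also gives $\mathbb E\big|\|z_m\|_1-1\big|=o(1/L)$.

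*An exact representation.* Let $z=z_m+\sum_kP_k(h-z_m)$, where the sum runs over the distinct drawn blocks. Then $\tilde Az=\tilde Ah$. By orthogonality of the $P_k$ and the Cauchy–Schwarz inequality,
$$\|z\|_1\le\|z_m\|_1+\sqrt{n\pi_{\max}}\;\mathcal E.$$
Hence $\mathbb E(\|h\|_Q-1)_+=o(1/L)$, uniformly over the data of the lemma. ∎

*Proof of (ii).* Apply (11) and Lemma C.1 with $\tau=(1-\delta/2)m^\star$. With probability tending to one, $\sigma$ is such that
$$v\in\mathcal G(\sigma)\ \text{ and }\ I(v)\le C_1s\quad\Longrightarrow\quad\Psi(v^\flat)>(1-\delta/2)m^\star.\tag{16}$$
Fix such a $\sigma$. We show that for every $v\in\mathcal G(\sigma)$ there is an $h\in\mathcal W$ with $\langle h,v\rangle\ge1+p$.

*Case 1: $I=I(v)>C_1s$.* Let $y=\sum_k\min(1,R/\|X_kv\|)P_kv$. Then $\|X_ky\|\le R$, $\|y\|^2\le I$, and
$$\mathbb E\langle Hy,Hv\rangle\ge I/\pi_{\max}\ge nI/\kappa.$$
Expand this inner product in the real basis $(e_j,\mathrm ie_j)_{j\le n}$. One of the two families $a_j=e_j$ and $a_j=\mathrm ie_j$ satisfies
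$$\frac1n\sum_j\mathbb E\big[\langle Ha_j,y\rangle\langle Ha_j,v\rangle\big]\ge\frac I{2\kappa}.$$
Take $r=n$ and $\lambda_j=1/(2\kappa\sqrt{sI})$. Then $\lambda_jR\le L^2/\sqrt s$ and $m\lambda_j^2\mu\|y\|^2\le\ell/2$, so Lemma D.1 applies. It gives $h\in\mathcal W$ with
$$\langle h,v\rangle\ge\sqrt{I/s}\,/(4\kappa^2)\ge2.$$

*Case 2: $I(v)\le C_1s$.* Write $V_i=V_i(v^\flat)\le\kappa C_1s$. By (16), there is a set $T$ on which the average $\bar V$ of the $V_i$ satisfies
$$2\bar V\ln(|T|/s)>(1-\delta/2)m^\star.$$
By (3), $\bar V\ge s/(4\kappa)$ and $\ln(|T|/s)\ge\ell/C$.

Let $i_1,\dots,i_r$ be the indices in $T$ with $V_i\ge(1-p)\bar V$. Then $r\ge p\bar V|T|/(\kappa C_1s)\ge|T|/C$, so $\ln(r/s)=(1-o(1))\ln(|T|/s)$. Choose $\zeta_j$ attaining the maximum that defines $V_{i_j}$, and take
$$y=v^\flat,\qquad\lambda_j=(1+p)/V_{i_j}\le C/s.$$
For large $n$,
$$m\lambda_j^2V_{i_j}\le\frac{(1-\delta)(1+p)^2}{(1-\delta/2)(1-p)}\;2\ln(|T|/s)\le2(1-3p)\ln(r/s).$$
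So Lemma D.1 applies, with constants independent of $v$. Since each $H_kv^\flat$ equals either $H_kv$ or $0$,
$$\langle h,v\rangle=\frac1r\sum_j\lambda_jV_{i_j}=1+p.$$

*A descent direction.* The sets $\mathcal W$ and $\mathcal G(\sigma)$ are compact and convex. By the minimax theorem, a single $h\in\mathcal W$ satisfies
$$\langle\sigma,h_S\rangle-\|h_{S^c}\|_1=\min_{v\in\mathcal G(\sigma)}\langle h,v\rangle\ge1+p.$$
This $h$ does not depend on the drawn blocks. By Markov's inequality, with probability at least $1-1/(pL)$ there is a $z$ with $\tilde Az=\tilde Ah$ and $\|z\|_1<1+p$. The vector $x+u(z-h)$ is then feasible for (2). For small $u>0$,
$$\|x+u(z-h)\|_1\le\|x\|_1-u(1+p)+u\|z\|_1+o(u)<\|x\|_1.$$
Thus $x$ is not a solution of (2). ∎
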